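# Better Replies in Quasi-Concave Games with More than Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games in which each player chooses from a compact interval and has a continuous payoff that is strictly quasi-concave in her own action. Friedman and Mezzetti showed that generic two-player games of this kind have the weak finite improvement property, and asked whether the same is true with more players. When generic means residual in the uniform norm on payoffs, we prove that it is true with three players and false with four or more. With three players it remains true when arbitrary interior best-reply functions are held fixed. When generic means that all equilibria are regular, the property can fail with three players. It holds, however, in every regular $n$-player game in which, for each $k<n$, the first $k$ players have a unique equilibrium whatever the others do.

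## 1 Introduction

A player who knows little about a game can still try a new action and keep it if it pays more. Such players can be relied on to find a Nash equilibrium only if, from every action profile, some finite sequence of unilateral gains leads to one. This is the weak finite improvement property (weak FIP).

Friedman and Mezzetti [5] established the weak FIP for finite supermodular games and, in their Theorem 4, for generic two-player games with interval strategy sets and strictly quasi-concave payoffs. They left open whether the second result extends to more players. Their argument divides the plane into rectangles and relies on the fact that, once one player uses an equilibrium action, the other can finish in a single move. With three players this is no longer so.

Later work with many players has relied on special structure. Closest to this paper, Dindoš and Mezzetti [2] studied the weak FIP and the better-reply dynamics in quasi-concave aggregative games, where each payoff depends on the player's own action and the sum of all actions. Kukushkin, Takahashi and Yamamori [9] generalized the result on finite supermodular games. Kukushkin [8] gave conditions under which improvements can approach the equilibrium set in potential games, games with strategic complements, and aggregative games.

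Our main result needs no such structure. In the space of all three-player quasi-concave games, with the uniform norm on payoffs, the games with the weak FIP form a residual set. In each of them an exact equilibrium can be reached from every profile. The same is true among the games with any prescribed interior best-reply functions. The number three cannot be raised, because for every $n\ge4$ the weak FIP fails on a nonempty open set.

In [5], generic has a different meaning: best replies cross transversally at equilibria. We also answer the question for an $n$-player form of this condition, which we call regularity. Regularity alone is not enough with three players. It is enough, for any $n$, if for $k=2,\dots,n-1$ the first $k$ players have a unique equilibrium whenever the remaining actions are held fixed. This requirement is empty when $n=2$, and it allows the whole game to have several equilibria.

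Section 2 describes the model. Section 3 proves the three-player theorem, and Section 4 presents the two counterexamples. Section 5 treats regular games with any number of players. Section 6 concludes.

## 2 The Model

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Each strategy set is a nondegenerate compact interval, which we take to be $[0,1]$ except in Section 4. The set of profiles is $A=[0,1]^n$. We write $\pi_i(t,z)$ for player $i$'s payoff when she plays $t$ and the others play $z$.

**Definition 1** A *quasi-concave game* is a profile $\pi=(\pi_1,\dots,\pi_n)$ of continuous functions on $A$ such that $\pi_i(s,z)>\min\{\pi_i(r,z),\pi_i(t,z)\}$ for all $i$, all $z$ and all $r<s<t$.

In such a game player $i$ has a unique best reply $B_i(a_{-i})$, also written $B_i(a)$. The function $B_i$ is continuous. Her payoff is strictly increasing in her action to the left of the best reply and strictly decreasing to the right. We call $B=(B_1,\dots,B_n)$ *interior* if every $B_i$ takes its values in $(0,1)$.

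**Definition 2** An *improvement* is a change in one player's action that strictly raises her payoff. An *improvement path* is a finite, possibly empty, sequence of improvements. A game has the *weak FIP* if from every profile some improvement path leads to a pure Nash equilibrium.

Suppose that in each period a uniformly chosen player samples an action uniformly and adopts it if it is an improvement. Under the weak FIP, play almost surely enters every neighborhood of the equilibrium set. Indeed, an improvement path survives small changes in the actions along it, so by compactness the probability of entering a given neighborhood within some fixed number of periods is bounded away from zero. Convergence of play is a stronger property, which can fail even with two players [2].

We use two notions of genericity. For the first, let $G_n$ be the set of $n$-player quasi-concave games with the uniform norm. Let $G_n(B)$ be the subset with best replies $B$, and $G_n^\circ$ the subset with interior best replies. A set is *residual* if it contains a countable intersection of open dense sets. In a Polish (separable, completely metrizable) space, residual sets are dense. Let $\mathcal B$ be the Polish space of profiles of continuous functions $B_i:[0,1]^{n-1}\to(0,1)$, and let $B^0$ be the profile with every $B_i\equiv1/2$.

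**Lemma 1** *The spaces $G_n$ and $G_n(B)$ are Polish. The set $G_n^\circ$ is open and dense in $G_n$. There is a homeomorphism from $\mathcal B\times G_n(B^0)$ onto $G_n^\circ$ that carries each $\{B\}\times G_n(B^0)$ onto $G_n(B)$.*

**Proof.** For each $k$, requiring the inequality of Definition 1 only when $r+1/k\le s\le t-1/k$ defines an open subset of $C(A)^n$. So $G_n$ is a $G_\delta$ subset of a separable Banach space, and hence is Polish. If $\pi^k\to\pi$ and $z^k\to z$, every limit point of the best replies $B_i^k(z^k)$ maximizes $\pi_i(\cdot,z)$. Thus $\pi\mapsto B$ is continuous in the uniform norm, $G_n(B)$ is closed, and $G_n^\circ$ is open.

For density, replace $\pi_i(t,z)$ by
$$\min\{\pi_i(t,z),\ \pi_i(0,z)-\varepsilon+Lt,\ \pi_i(1,z)-\varepsilon+L(1-t)\}.$$
This function is strictly quasi-concave in $t$. For large $L$ it is within $2\varepsilon$ of $\pi_i$ and is maximized at neither endpoint.

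Finally, for $b\in(0,1)$ let $\psi_b$ send $0,b,1$ to $0,1/2,1$ and be linear in between. Send $(B,v)$ to the game $\pi_i(t,z)=v_i(\psi_{B_i(z)}(t),z)$. This map is continuous, and so is its inverse, which is obtained by using $\psi_b^{-1}$. ■

The second notion is a condition on equilibria.

**Definition 3** Let $a^*$ be a Nash equilibrium and let $I^*=\{i:0<a_i^*<1\}$. The equilibrium is *regular* if (i) payoffs are $C^2$ near $a^*$; (ii) $\partial\pi_i/\partial a_i\ne0$ at $a^*$ for $i\notin I^*$; and (iii) all principal minors of $H=(\partial^2\pi_i/\partial a_i\partial a_j)_{i,j\in I^*}$ are nonzero at $a^*$. A game is *regular* if all its equilibria are.

At an interior equilibrium of a two-player game, $\det H\neq0$ is the transversality condition of [5]. Smoothness and $H_{ii}\neq0$ justify the approximation by parabolas used in the proof there.

## 3 The Weak FIP with Three Players

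This section has two subsections. In Section 3.1 we allow players to overshoot an improvement slightly, and show that they can then reach an equilibrium. In Section 3.2 we turn these overshoots into true improvements by a small change in payoffs, and prove the main theorem.

### 3.1 Overshooting

Fix a game with interior best replies, and a number $\delta>0$ such that $\delta<B_i<1-\delta$ everywhere for all $i$.

**Definition 4** Suppose player $i$ changes her action from $s\in(0,1)$ to $t\in(0,1)$ while the others play $z$, and let $b=B_i(z)$. The change is a *$\delta$-move* if either (i) it is an improvement, or (ii) $s$ and $t$ lie strictly on opposite sides of $b$, and $\pi_i(t',z)>\pi_i(s,z)$ for some $t'$ strictly between $b$ and $t$ with $|t-t'|<\delta$.

Being a $\delta$-move is an open condition on $(s,t,z)$.

The idea of the next proof is as follows. By swinging back and forth across her best reply, a player can work her way toward the better endpoint of her interval. With three players, this prevents the set of reachable profiles from surrounding a hole. Brouwer's theorem then places an equilibrium in that set.

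**Lemma 2** *Let $n\in\{2,3\}$, and let the game and $\delta$ be as above. For every nonempty open $U\subset(0,1)^n$, some finite sequence of $\delta$-moves leads from a profile in $U$ to a Nash equilibrium.*

**Proof.** Let $W$ be the set of profiles that can be reached from $U$ by finitely many $\delta$-moves. It is open. The proof has three parts.

*Part (i): sections of $W$.* Fix $i$ and $z$ such that the section $\{t:(t,z)\in W\}$ is nonempty. Write $p=\pi_i(\cdot,z)$ and $b=B_i(z)$. Moving part or all of the way to $b$ is an improvement, so the section is an open interval $(l,r)$ containing $b$.

Suppose $l>0$. Then no move from $s\in(b,r)$ to $l$ is a $\delta$-move, so $p(t')\le p(s)$ whenever $l<t'<\min\{b,l+\delta\}$. Since $p(b)>p(s)$, this gives the first implication below. The second is symmetric.
$$l>0\ \Rightarrow\ l+\delta<b\ \text{ and }\ p(l+\delta)\le p(r);$$
$$r<1\ \Rightarrow\ r-\delta>b\ \text{ and }\ p(r-\delta)\le p(l).$$
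In particular,
$$\text{every nonempty section is an interval containing }(b-\delta,\,b+\delta).\tag{1}$$
Moreover, $l>0$ and $r<1$ cannot both hold, since then $p(l)<p(l+\delta)\le p(r)<p(r-\delta)\le p(l)$.

Now take $i=n$ and put $\varphi(z)=\pi_n(1,z)-\pi_n(0,z)$. By compactness there is $\kappa>0$ such that $p(\delta)\ge p(0)+\kappa$ and $p(1-\delta)\ge p(1)+\kappa$ for all $z$. If $l>0$, then $r=1$ and $p(1)\ge p(l+\delta)\ge p(\delta)$, so $\varphi(z)\ge\kappa$. Together with the symmetric statement, this shows that player $n$'s nonempty sections satisfy
$$\varphi(z)<\kappa\ \Rightarrow\ l=0,\qquad\varphi(z)>-\kappa\ \Rightarrow\ r=1.\tag{2}$$

*Part (ii): absence of holes.* Let $D$ be the projection of $W$ on the first $n-1$ coordinates, and let $D_0$ be a component of this open set. We claim that $D_0$ is homeomorphic to $\mathbb R^{n-1}$. For $n=2$ it is an open interval. For $n=3$ it suffices to show that every point enclosed by a simple closed polygon $\gamma\subset D_0$ belongs to $D$, for then $D_0$ is a simply connected plane domain.

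Let $X$ be the set of enclosed points that are not in $D$. It is compact. Suppose it is nonempty, and let $x\in X$. Each of the four rays from $x$ parallel to the axes meets $\gamma$, and hence meets $D$.

Take $z,z'\in D$ on two opposite rays. If $\varphi<\kappa$ at both points, then by (2) both profiles $(z_1,z_2,t)$ and $(z_1',z_2',t)$ lie in $W$ for small $t>0$. These profiles differ in one coordinate only, so by (1) the segment joining them lies in $W$. This gives $x\in D$, a contradiction. Using $t$ near $1$, we see likewise that $\varphi>-\kappa$ cannot hold at both points. Thus $\varphi\ge\kappa$ at one point and $\varphi\le-\kappa$ at the other.

Since $z$ and $z'$ were arbitrary, one ray of each opposite pair is *positive*, meaning that $\varphi\ge\kappa$ wherever it meets $D$. The other is *negative*, meaning that $\varphi\le-\kappa$ wherever it meets $D$. As $D$ is open and $\varphi$ is continuous, the sign of the ray in a given direction is locally constant on $X$.

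Choose a horizontal unit vector $e^+$ and a vertical unit vector $e^-$ such that the set
$$X'=\{x\in X:\text{the ray in direction }e^+\text{ is positive and the ray in direction }e^-\text{ is negative}\}$$
is nonempty. This set is compact and relatively open in $X$. Let $x$ maximize $(e^++e^-)\cdot x$ over $X'$. For small $\eta>0$ the points $x+\eta e^+$ and $x+\eta e^-$ are not in $X'$, and hence not in $X$. They are enclosed by $\gamma$, so they lie in $D$. Therefore
$$\varphi(x+\eta e^+)\ge\kappa\quad\text{and}\quad\varphi(x+\eta e^-)\le-\kappa .$$
Letting $\eta\to0$ contradicts the continuity of $\varphi$. So $X$ is empty.

*Part (iii): a fixed point.* Let $n=3$. For $z\in[0,1]^2$ put
$$y=B_3(z),\qquad w_1=B_1(z_2,y),\qquad w_2=B_2(w_1,y),\qquad f(z)=(w_1,w_2).$$
If $z\in D_0$, then by (1) the segments from $(z_1,z_2,y)$ to $(w_1,z_2,y)$ to $(w_1,w_2,y)$ lie in $W$. Hence $f(D_0)\subset D_0$.

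Now let $z\in\overline{D_0}$. Take $z'\in D_0$ close to $z$, and put $y'=B_3(z')$. Then $w_1$ is within $\delta$ of $B_1(z_2',y')$, and $w_2$ is within $\delta$ of $B_2(w_1,y')$. By (1), the profiles $(z_1',z_2',y')$, $(w_1,z_2',y')$ and $(w_1,w_2,y')$ all lie in $W$. Thus $f(z)\in D\cap\overline{D_0}=D_0$.

So $f$ maps $D_0$ into a compact subset of itself. By Part (ii) and Brouwer's theorem, it has a fixed point $z^*\in D_0$. The profile $(z_1^*,z_2^*,B_3(z^*))$ is a Nash equilibrium and lies in $W$. For $n=2$ the same argument applies to $f=B_1\circ B_2$. ■

### 3.2 Generic Games

The next lemma follows the pattern of the closing lemmas of dynamical systems: an approximate path becomes an exact path of a nearby system.

**Lemma 3** *Let $n\in\{2,3\}$ and let $B$ be interior. Let $C\subset N$ have at least two members, and fix the action of the player outside $C$, if there is one. Let $U\subset(0,1)^C$ be open and nonempty. Let $O$ be the set of games in $G_n(B)$ in which some improvement path by members of $C$ leads from $U$ to a profile where all members of $C$ play best replies. Then $O$ is open and dense in $G_n(B)$.*

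**Proof.** The admissible endpoints depend only on $B$, and improvements are defined by strict inequalities. So $O$ is open.

For density, take $\pi\in G_n(B)$ and a small $\delta$. Apply Lemma 2 to the game among the members of $C$. It gives an equilibrium $a^*$ of that game in the open set $W$ of profiles reachable from $U$ by $\delta$-moves.

Let $V$ be the set of $y\in W$ from which the members of $C$, switching in numerical order to their actions in $a^*$, all gain strictly. This set is open. It is also nonempty: choose the first coordinate of $y$ close to but different from that of $a^*$, the second different but much closer, and the third, if any, different but closer still. Take a sequence of $\delta$-moves from $U$ to $V$, followed by these final switches.

We first arrange that no player moves twice against the same actions of the others. The sequence from $U$ to $V$ is described by the order of the movers and by the list of initial and newly chosen actions. For a given order, the lists that describe such a sequence form an open set. The graph of each $B_j$ is closed and nowhere dense. So we may assume that no member of $C$ plays a best reply at any profile of the sequence from $U$ to $V$.

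Wherever a player moves twice in succession, including at the start of the final switches, insert a very small improvement by another member of $C$. By openness, all the stated properties persist. Then perturb the list so that its entries differ from one another and from the coordinates of $a^*$. No player now returns to an action she has left, and between two moves of one player some other player moves. This gives the desired property.

Consider a move that is not an improvement, with $i,s,t,t',z,b$ as in Definition 4. Choose a closed interval $J\subset(0,1)$ of length less than $\delta$ that has $t$ and $t'$ in its interior and does not contain $b$. Then $s\notin J$. Let $\psi$ be an increasing homeomorphism of $[0,1]$ that is the identity outside $J$ and satisfies $\psi(t)=t'$. Let $\chi$ be a continuous function of $a_{-i}$ with values in $[0,1]$ and $\chi(z)=1$, supported in a neighborhood of $z$ on which $B_i\notin J$. Replace $\pi_i(a)$ by
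$$\pi_i\big((1-\chi(a_{-i}))\,a_i+\chi(a_{-i})\,\psi(a_i),\ a_{-i}\big).$$
For each $a_{-i}$ this is an increasing reparametrization of $a_i$ that fixes the best reply. The new game therefore lies in $G_n(B)$, and in it the move from $s$ to $t$ is an improvement.

Do this for every move that is not an improvement. For each player, take the supports to be disjoint and to exclude the profiles $a_{-i}$ at which her other moves occur. The resulting game lies in $O$. No action has been displaced by more than $\delta$, so by uniform continuity the game tends to $\pi$ as $\delta\to0$. ■

Lemma 3 concerns some profile in an open set, whereas the weak FIP concerns every profile. The gap is closed by noting that the players who can move at all can reach an open set of their own actions.

**Theorem 4** *Let $n\in\{2,3\}$.*

*(i) For every interior $B$, the games with the weak FIP form a residual subset of $G_n(B)$.*

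*(ii) The games with the weak FIP form a residual subset of $G_n$.*

**Proof.** *Part (i).* Call $c$ a *flat value* of $B_j$ if $B_j^{-1}(c)$ has nonempty interior. There are only countably many flat values. Apply Lemma 3 with $C=N$. When $n=3$, apply it also with $C=N\setminus\{j\}$ and $a_j$ fixed at a flat value of $B_j$, for every $j$ and every such value. In each case let $U$ run through a countable base. The intersection of the resulting sets $O$ is residual. Take a game in this intersection and any profile $a$.

Among the improvement paths from $a$, choose one with the largest number of distinct movers, and let $C$ be the set of these movers. If $C$ is empty, $a$ is an equilibrium. If $C$ has one member, let her move to her best reply. By maximality nobody else can then improve, so we have reached an equilibrium.

Suppose $C$ has at least two members. Varying slightly the last action chosen by each of them gives further improvement paths with the same movers. Their endpoints include a nonempty open set $U\subset(0,1)^C$, which we may take from the base. By maximality, a player $j\notin C$ plays a best reply at every profile reachable from $U$. In particular $B_j=a_j$ on $U$, so $a_j$ is a flat value. Our game therefore belongs to the corresponding set $O$. Some improvement path leads from $U$ to a profile where all members of $C$ play best replies. That profile is a Nash equilibrium and is reachable from $a$.

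*Part (ii).* We use two facts about Polish spaces. First, analytic sets, which include projections of Borel sets, have the Baire property [7, Theorem 21.6]. Second, by the Kuratowski–Ulam theorem [7, Theorem 8.41], a subset of a product $Y\times Y'$ is residual if it has the Baire property and its section over each $y\in Y$ is residual in $Y'$.

Fix a finite order of movers and a positive integer $k$. Consider the pairs $(\pi,a)$ for which a path with these movers, and with all gains at least $1/k$, leads from $a$ to an equilibrium of $\pi$. They form a closed set, because $A$ is compact. So the pairs for which no equilibrium is reachable form a Borel set. Its projection is the set of games without the weak FIP. That set and its complement therefore have the Baire property.

By Part (i), Lemma 1 and the Kuratowski–Ulam theorem, the weak FIP holds on a residual subset of $G_n^\circ$. Since $G_n^\circ$ is open and dense in $G_n$, the proof is complete. ■

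Theorem 4 does not assume that payoffs are differentiable, that best replies are monotone, or that equilibria are finite in number. Part (i) applies in particular when the best replies are interior, smooth and transversal. With three players, then, no configuration of interior best replies can by itself rule out the weak FIP.

## 4 Games without the Weak FIP

In Section 4.1 we show that Theorem 4 does not extend to four players. In Section 4.2 we show that its exceptional set contains smooth, regular three-player games. In both cases we exhibit a nonempty set of profiles that contains no equilibrium and that no improvement can leave.

### 4.1 Four or More Players

In the next game two teams play a form of matching pennies. While one team is changing sides, the members of the other hold each other in place.

**Theorem 5** *For every $n\ge4$ there is a nonempty open subset of $G_n$ in which no game has the weak FIP.*

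**Proof.** Let the strategy sets be $[-1,1]$. Choose a smooth odd function $\sigma(x,y)$ with three properties. It vanishes unless $x,y\ge1/2$ or $x,y\le-1/2$. It is nonnegative when $x,y\ge1/2$. It equals $2$ when $x,y\ge3/4$. Put $\pi_i=c_ia_i-a_i^2/8$, where
$$c_1=a_2+\sigma(a_3,a_4),\quad c_2=a_1,\quad c_3=a_4-\sigma(a_1,a_2),\quad c_4=a_3,$$
and $c_i=0$ for $i>4$. Let $\pi'$ be any quasi-concave game at distance less than $1/32$ from $\pi$.

If $c_i\ge1/2$, then $\partial\pi_i/\partial a_i\ge1/4$. Under $\pi'$, therefore, action $1$ is strictly better than every action in $[-1,3/4]$. Hence the best reply exceeds $3/4$. By strict quasi-concavity, moreover, no improvement leads from $[1/2,1]$ to $[-1,1/2)$. The symmetric statements hold if $c_i\le-1/2$.

The teams are $\{1,2\}$ and $\{3,4\}$. The *signal* received by the first is $\sigma(a_3,a_4)$, and that received by the second is $-\sigma(a_1,a_2)$. A team is *settled* with sign $+$ if both its actions are at least $1/2$, and with sign $-$ if both are at most $-1/2$. Let $K$ be the set of profiles at which some team is settled.

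No improvement in $\pi'$ leaves $K$. A move can unsettle only the mover's own team. If that team is the only settled one, its signal is zero, so the mover's $c_i$ equals her partner's action and the team remains settled.

Suppose that $K$ contains an equilibrium of $\pi'$. At this profile some settled team receives a signal that is zero or has the team's own sign. This is clear if only one team is settled. If both are, it holds for the first team when their signs agree and for the second when they differ.

Both members of this team have $|c_i|\ge1/2$, with the team's sign, so both actions exceed $3/4$ in absolute value. The other team then receives the signal $\pm2$. The action of its first member, and hence also that of its second, has the sign of this signal and exceeds $3/4$ in absolute value. Repeating the last step, we find that both teams have the sign of the signal they receive. Thus the first team has the sign of the second, while the second has the sign opposite to the first. This is a contradiction. ■

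By Lemma 1 this open set meets $G_n(B)$ for some interior $B$. So both parts of Theorem 4 fail for every $n\ge4$.

### 4.2 A Regular Three-Player Game

We start with a common payoff that is maximized on a circle, and add a small incentive to travel around the circle.

**Theorem 6** *There is a regular three-player game with a unique Nash equilibrium that lacks the weak FIP. Its payoffs are smooth and strictly concave in own actions.*

**Proof.** Let the strategy sets be $[-2,2]$. With indices taken modulo 3, put
$$S=a_1+a_2+a_3,\qquad\Phi=-4S^2-(|a|^2-1)^2,\qquad\tau_i=a_{i+1}-a_{i-1}.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-1/2$ and equal to $1$ above $-1/4$. Define
$$\pi_i=\Phi+\varepsilon\,\chi(\Phi)\,a_i\tau_i .$$
Since $\partial^2\Phi/\partial a_i^2\le-4$, each $\pi_i$ is strictly concave in $a_i$ for small $\varepsilon>0$. Since $|a_i\tau_i|\le8$, for $\varepsilon<1/32$ the nonempty set $K=\{\Phi\ge-3/4\}$ equals $\{\pi_i\ge-3/4\}$ for every $i$. So no improvement leaves $K$.

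When $\varepsilon=0$, any equilibrium satisfies $0\le a\cdot\nabla\Phi=-8S^2-4(|a|^2-1)|a|^2$. Hence $|a|\le1$ and $\nabla\Phi=0$. Adding the three partial derivatives gives $(20+4|a|^2)S=0$. It follows that the equilibria are the origin and the points of the circle $\Gamma=\{S=0,\ |a|=1\}$.

For small $\varepsilon>0$, every equilibrium is close to the origin or to $\Gamma$. Near $\Gamma$ the vector of marginal payoffs is $\nabla\Phi+\varepsilon\tau$. The vector $\tau$ is orthogonal to $(1,1,1)$ and to $a$, and hence to $\nabla\Phi$. It is nonzero near $\Gamma$, so there is no equilibrium there. Near the origin $\pi_i=\Phi$. Thus the origin is the unique equilibrium, and it lies outside $K$.

At the origin, $H$ has diagonal entries $-4$ and off-diagonal entries $-8$. Its principal minors of order $k$ equal $4^{k-1}(4-8k)\ne0$, so the game is regular. ■

We claim no priority for the bare fact that transversality can fail to give the weak FIP with three players; to our recollection, [2] also contains a non-aggregative example. The example above is included because it marks the limits of Theorem 4 and of Theorem 9 below.

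## 5 Regular Games with Many Players

The two-player proof in [5] first brings the players near an equilibrium, and then reaches it exactly by moves that jump across the best reply at almost no gain. We keep this plan and this device, but both stages need new arguments. Section 5.1 treats the second stage and Section 5.2 the first.

Let $a^*$ be a regular equilibrium. For $i\notin I^*$ we have $B_i=a_i^*$ near $a^*$. For $i\in I^*$ we have $H_{ii}<0$, and $B_i$ is $C^1$ near $a^*$ by the implicit function theorem. Define $Q=(H_{ij}/H_{ii})_{i,j\in I^*}$. Then $Q_{ii}=1$, and $Q_{ij}=-\partial B_i/\partial a_j$ at $a^*$ for $j\ne i$. We write $Q_I$ for the principal submatrix on $I$. The empty matrix has determinant $1$.

### 5.1 Reaching an Equilibrium Exactly

For a square matrix $Q$ with unit diagonal, put
$$T_i^\theta x=x-\theta(Qx)_ie_i,\qquad R_i=T_i^2,$$
where $e_i$ is the $i$th unit vector. In the linearized game, $T_i^\theta$ moves player $i$ by $\theta$ times the distance to her best reply, and $R_i$ reflects her action across it. The map $R_i$ is an involution, and $T_i^\theta x=(1-\theta/2)x+(\theta/2)R_ix$.

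We use the theorem of Fisher and Fuller [4]; see also [1]. It states that if all leading principal minors of a real matrix $Q$ are positive, then there is a diagonal matrix $\Lambda$ with positive diagonal entries such that all eigenvalues of $\Lambda Q$ are real and positive. The function $F$ in the next proof is the classical characteristic function of a convex cone; see Vinberg [11].

**Lemma 7** *Let $Q$ have unit diagonal and positive leading principal minors. Every nonempty closed convex cone $K$ with $R_iK\subset K$ for all $i$ is a linear subspace.*

**Proof.** Take $\Lambda$ from the Fisher–Fuller theorem. Let $T$ be the product, in any order, of the maps $T_i^{\theta_i}$ with $\theta_i=\varepsilon\Lambda_{ii}$. Then $T=\mathrm{Id}-\varepsilon\Lambda Q+O(\varepsilon^2)$. For small $\varepsilon>0$, every $\theta_i$ lies in $(0,2)$ and $T^m\to0$.

Suppose $K$ is not a subspace. The subspaces $K-K$ and $K\cap(-K)$ are then distinct, and both are invariant under every $R_i$. All our maps therefore act on the quotient of the first by the second. In that quotient, the image $K'$ of $K$ is a closed convex cone that has nonempty interior and contains no line. Its dual cone $K^*$ has nonempty interior, and hence infinite volume. For $x$ in the interior of $K'$ define
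$$F(x)=\int_{K^*}e^{-\langle p,x\rangle}\,dp .$$
This function is finite and convex. Each $R_i$ acts as a linear involution preserving $K'$, so its adjoint preserves $K^*$ and Lebesgue measure. Thus $F(R_ix)=F(x)$.

By convexity, $T_i^{\theta_i}$ preserves the interior of $K'$ and does not increase $F$. Hence $F(T^mx)\le F(x)$ for all $m$. But $T^mx\to0$, so $F(T^mx)\to\infty$ by Fatou's lemma. This is a contradiction. ■

Lemma 7 implies that some player can be carried across her equilibrium action. She can then stop exactly on it and stay there while the others continue.

**Lemma 8** *Let $a^*$ be a regular equilibrium of a quasi-concave game, and suppose that all leading principal minors of $Q$ are positive. Then from every profile in some neighborhood of $a^*$ an improvement path leads to $a^*$.*

**Proof.** Translate so that $a^*=0$. Let $Z$ be the set of profiles from which no improvement path leads to $0$. No improvement leaves $Z$, and $0\notin Z$. For $I\subset I^*$ let $Z_I=Z\cap\mathbb R^I$, where $\mathbb R^I$ is the subspace spanned by $\{e_i:i\in I\}$. Call $I$ *good* if all leading principal minors of $Q_I$ are positive.

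Suppose $0\in\overline Z$. Near $0$, the players outside $I^*$ can move in turn to their best reply $0$. Hence $0\in\overline{Z_{I^*}}$. Let $I$ be a minimal good set with $0\in\overline{Z_I}$. It is nonempty. Choose $x^m\in Z_I$ with $x^m\to0$ and $x^m/|x^m|\to v$.

*Part (i): choice of a player.* Let $V$ be the span of the orbit of $v$ under the group generated by the reflections $R_i$ of $Q_I$. Let $J=\{i\in I:e_i\in V\}$. For $x\in V$ we have $x-R_ix=2(Q_Ix)_ie_i\in V$, so $(Q_Ix)_i=0$ for $i\in I\setminus J$. Thus $Q_IV\subset\mathbb R^J\subset V$. Since $Q_I$ is invertible, $V=\mathbb R^J$. In particular $J$ is nonempty, and $Q_{ij}=0$ for $i\in I\setminus J$ and $j\in J$.

It follows that
$$\det Q_P=\det Q_{P\cap J}\cdot\det Q_{P\setminus J}\quad\text{for all }P\subset I.\tag{3}$$
As $P$ runs through the initial segments of $I$, the product stays positive and only one factor changes at each step. So $J$ and $I\setminus J$ are both good. Let $h$ be the last member of $J$. By (3), $I\setminus\{h\}$ is good as well.

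By Lemma 7, applied to $Q_J$, the closed convex cone generated by the orbit of $v$ is all of $\mathbb R^J$. The orbit therefore contains points whose $h$th coordinates have either sign.

*Part (ii): stopping that player.* By minimality of $I$, we have $x_h^m\ne0$ for large $m$. Pass to a subsequence on which the sign is constant, say positive. Choose a product of reflections that sends $v$ to a point with negative $h$th coordinate. This remains true when every $R_i$ in the product is replaced by $T_i^\theta$, for a fixed $\theta<2$ close to $2$.

Let $S_i$ be the map that replaces $a_i$ by $a_i+\theta(B_i(a)-a_i)$. On $\mathbb R^I$ it fixes $0$ and has derivative $T_i^\theta$ there. Near $0$, playing at distance $d$ from the best reply costs $(|H_{ii}|/2+o(1))d^2$, where the error term tends to zero with the profile. Since $|1-\theta|<1$, close enough to $0$ the map $S_i$ either is an improvement or changes nothing.

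Apply the corresponding product of the maps $S_i$ to $x^m$. For large $m$ this gives an improvement path in $Z_I$ that stays within $O(|x^m|)$ of $0$ and ends with a negative $h$th coordinate. At some step, player $h$ moves from a positive action to a nonpositive one. By strict quasi-concavity, moving to $0$ instead is also an improvement. Hence $0\in\overline{Z_{I\setminus\{h\}}}$, contradicting the minimality of $I$. ■

### 5.2 Nested Uniqueness

**Definition 5** A quasi-concave game has *nested uniqueness* if the players can be numbered so that, for each $k=2,\dots,n-1$ and all fixed actions of players $k+1,\dots,n$, the game among players $1,\dots,k$ has exactly one Nash equilibrium.

The corresponding condition for $k=1$ always holds, and none is imposed for $k=n$. Every two-player game qualifies. A three-player game qualifies if some pair of players has a unique equilibrium against each action of the third.

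In the next proof, player $k$ edges toward her best reply while the players before her keep returning to their equilibrium. The equilibrium approached in this way has the minors that Lemma 8 requires.

**Theorem 9** *Every regular $n$-player quasi-concave game with nested uniqueness has the weak FIP.*

**Proof.** For $0\le k\le n-1$, let $E_k(a)$ be the profile obtained from $a$ by replacing the first $k$ actions with their unique equilibrium values, given the rest. The map $E_k$ has a closed graph, so it is continuous.

For $1\le k\le n$ and a profile $a$, put
$$c(t)=E_{k-1}(t,a_{-k}),\qquad f(t)=B_k(c(t))-t,$$
where $t$ is player $k$'s action. Then $f(0)\ge0\ge f(1)$. The zeros of $f$ correspond one to one to the equilibria of the game among players $1,\dots,k$. Let $t^*=a_k$ if $f(a_k)=0$. Otherwise let $t^*$ be the first zero met on moving from $a_k$ in the direction of the sign of $f(a_k)$. For $k<n$ we have $c(t^*)=E_k(a)$.

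*Part (i): approach.* Call a set $K$ *$k$-closed* if it is closed and is preserved whenever one of players $1,\dots,k$ moves part or all of the way to her best reply. By continuity of $B$, the closure of the set reachable from a given profile through improvements by these players is $k$-closed.

We show by induction on $k$ that a $k$-closed set $K$ containing $a$ contains $c(t^*)$. We have $E_{k-1}(K)\subset K$, trivially for $k=1$ and by the induction hypothesis otherwise. So $c(a_k)\in K$. Among the $t$ between $a_k$ and $t^*$ with $c(t)\in K$, take the one closest to $t^*$. If $t\ne t^*$, player $k$'s best reply at $c(t)$ lies in the direction of $t^*$. Moving her slightly in that direction and applying $E_{k-1}$ gives a closer value, which is a contradiction.

*Part (ii): signs of minors.* Let $a^*$ be any equilibrium. Take $k\in I^*$, and define $c$ and $f$ using $a=a^*$. Then $c(a_k^*)=a^*$. Let $P=I^*\cap\{1,\dots,k-1\}$. For $t$ near $a_k^*$, the players before $k$ who are outside $P$ stay at their endpoints, and the actions of those in $P$ solve the equations $a_i=B_i(a)$. The implicit function theorem and the Schur complement formula give
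$$f'(a_k^*)=-\frac{\det Q_{P\cup\{k\}}}{\det Q_P}\ne0.\tag{4}$$
If $k<n$, then $a_k^*$ is the only zero of $f$, so $f$ is positive to its left and $f'(a_k^*)<0$. By (4) and induction, all leading principal minors of $Q_{I^*\setminus\{n\}}$ are positive.

*Part (iii): arrival.* Start from any profile $a$ and take $k=n$. Then $a^*=c(t^*)$ is a Nash equilibrium.

Suppose first that $t^*=a_n$, so that $a^*=E_{n-1}(a)$. By Part (i), improvements by the first $n-1$ players lead arbitrarily close to $a^*$. By Part (ii), Lemma 8 applies to the game among these players with $a_n$ fixed. So they can reach $a^*$.

Suppose next that $t^*\ne a_n$. Then $f(t)$ has the sign of $t^*-t$ between $a_n$ and $t^*$. If $n\in I^*$, this and (4) give $f'(t^*)<0$, and hence $\det Q>0$. Whether or not $n\in I^*$, all leading principal minors of $Q$ are therefore positive. By Part (i), improvements lead from $a$ arbitrarily close to $a^*$, and Lemma 8 completes the path. ■

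None of the $n-2$ uniqueness conditions can be dropped. Given $k\in\{2,\dots,n-1\}$, put the three players of Theorem 6 in positions $k-1$, $k$ and $k+1$, and give every other player the payoff $-(a_i-1/2)^2$. This game is regular and satisfies all the conditions except the one for $k$, but it lacks the weak FIP.

**Corollary 10** *A regular $n$-player quasi-concave game has the weak FIP in each of the following cases.*

*(i) The marginal payoffs $g_i=\partial\pi_i/\partial a_i$ exist for $i<n$, and there are weights $r_i>0$ such that $\sum_{i<n}r_i(a_i-a_i')(g_i(a)-g_i(a'))<0$ whenever $a\ne a'$ and $a_n=a_n'$.*

*(ii) Player $n$ lies on every directed cycle of the graph that has an arc from $j$ to $i\neq j$ whenever $\pi_i$ depends on $a_j$.*

**Proof.** The game among players $1,\dots,k$ has an equilibrium by Brouwer's theorem. Let $k<n$. In case (i), the first-order conditions at two distinct equilibria would make the sum nonnegative, so the equilibrium is unique. In case (ii) the graph on these players has no directed cycle, so their equilibrium actions are determined one after another. Now apply Theorem 9. ■

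Case (i) is Rosen's [10] diagonal strict concavity, imposed on all players but one. It covers all regular strictly monotone games with interval strategy sets. By contrast, Ghosh [6] showed that the continuous best-reply dynamics can have an attracting cycle in strongly monotone games with three players and scalar actions.

Theorem 9 is also related to a result of Fabrikant, Jaggard and Schapira [3]. They proved that a finite game has the weak FIP if the game and all games obtained from it by deleting strategies have a unique pure equilibrium. Their proof, like that of Lemma 8, freezes a player once she has reached her equilibrium action. Theorem 9 requires uniqueness only along one chain of proper subsets of the players.

## 6 Conclusions

For continuous, strictly quasi-concave payoffs on intervals, the weak FIP is generic in the uniform norm with two or three players, and not with more. Regularity of equilibria does not guarantee it once there are three players. Together with nested uniqueness, regularity guarantees it for any number of players.

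The perturbations used for Theorem 4 are uniformly small, but their derivatives need not be. We have not determined whether the weak FIP is also generic among smooth three-player games in the $C^2$ topology. For four or more players it is not, because the open set in Theorem 5 is centered on a smooth game.
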